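# EXACT MULTI-STEP RITZ VECTOR ESTIMATES FOR GRADIENT ITERATIONS FOR THE SYMMETRIC EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steepest descent/ascent step for the Rayleigh quotient reduces the tangent of the eigenvector error at least by a known factor κ, which is sharp for one step. We determine the best constant for any number k of steps, for every symmetric matrix with at least four distinct eigenvalues. For k ≥ 2 it is strictly smaller than κ^k. The estimates cover the Euclidean gradient and, for positive definite A, the A-gradient. They extend to the invariant subspace belonging to an interior spectral gap, as long as the Rayleigh quotient has not crossed that gap. For restarted Krylov iterations of degree s and matrices with at least s + 3 distinct eigenvalues, we obtain the exact worst-case rate and the best constant for every even k. For s = 1 a further estimate shows how the attainable rate depends on the size of the angle.

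**Key words.** Gradient iteration, steepest descent/ascent, Ritz vector, restarted Lanczos method, orthogonal polynomials.

## 1. Introduction.

We study the eigenvalue problem
$$Ax=\lambda Mx$$
for real symmetric matrices $A$ and $M$, where $M$ is positive definite. By passing to $M^{-1/2}AM^{-1/2}$ we may take $M=I$. The *distinct* eigenvalues are $\lambda_1<\dots<\lambda_n$, with arbitrary multiplicities. The invariant subspace for $\lambda_1,\dots,\lambda_i$ is denoted by $\mathcal Z_i$.

The *steepest descent* iteration replaces $x$ by a minimizer $x'$ of the Rayleigh quotient $\rho(x)=(x,Ax)/(x,x)$ in $\operatorname{span}\{x,Ax\}$. For positive definite $A$, the *A-gradient* iteration uses $\operatorname{span}\{x,A^{-1}x\}$ instead. *Steepest ascent* maximizes $\rho$. The iterations of *degree* $s$ work in $\operatorname{span}\{x,\dots,A^{s}x\}$ or $\operatorname{span}\{x,\dots,A^{-s}x\}$ and are restarted Lanczos methods.

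The asymptotic theory begins with Kantorovich [5] and with Hestenes and Karush [4]. Sharp non-asymptotic estimates are due to Knyazev and Skorokhodov [6, 7]. For Ritz value estimates of higher degree see [9, 11, 12], and for Riemannian steepest descent see [2].

Our starting point is Theorem 4.1 of Neymeyr, Ovtchinnikov and Zhou [8]. For Euclidean steepest descent it reads as follows. Let $\kappa=(\lambda_n-\lambda_{i+1})/(\lambda_n-\lambda_i)$ and $\Delta(t)=(t-\lambda_i)/(\lambda_{i+1}-t)$. If $\rho(x)$ and $\rho(x')$ lie in $(\lambda_i,\lambda_{i+1})$, then
$$\Delta(\rho(x'))\le q^2\,\Delta(\rho(x)),\qquad q=\frac{\kappa}{2-\kappa}.\tag{1.1}$$
For $i=1$ and every $x\not\perp\mathcal Z_1$,
$$\tan\angle(x',\mathcal Z_1)\le\kappa\tan\angle(x,\mathcal Z_1).\tag{1.2}$$
Neymeyr and Zhou [9] extended (1.2) to degree $s$, with a product of $s$ eigenvalue ratios in place of $\kappa$.

Knyazev [6, §1.3] points out that these two kinds of estimate are sharp in different senses. The factor in (1.1) is sharp over any number of steps, whereas (1.2) is sharp for an individual step. This leaves the question of the best constant for $k$ consecutive steps in (1.2), which we answer here. For even $k$ and $n\ge4$ it is $\sigma^k$, where
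$$\sigma=\frac{\lambda_{n-1}+\lambda_n-2\lambda_2}{\lambda_{n-1}+\lambda_n-2\lambda_1}<\kappa .$$
Theorem 4.1 below also gives the best constant for odd $k$. It applies to $\mathcal Z_i$ while the Rayleigh quotient exceeds $\lambda_i$, and for $k\ge2$ and $n\ge s+2$ it strictly improves the iterated estimate of [9].

The idea of locating the poorest convergence in a small subspace comes from [7, 8]. Here the subspace has dimension $s+3$. The extremal iterations in it follow the period-two pattern that Akaike [1] and Forsythe [3] found for linear systems. The main new step is to bound *any* two consecutive steps by such a pattern, using A. Markov's monotonicity theorem for zeros of orthogonal polynomials [10, §6.12].

Section 2 proves this two-step bound. Section 3 evaluates it, shows that it can be approached, and derives the angle-dependent estimate. Section 4 collects the results for the different gradient iterations.

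## 2. Extremal convergence of two consecutive steps.

Until Section 4 we consider descent in $\mathcal K=\operatorname{span}\{x,\dots,A^sx\}$. Fix $i\le n-s-1$. A shift and a positive scaling of $A$ do not affect the iteration, so let $\lambda_i=0$ and $\lambda_n=1$. With $\xi=\lambda_{i+1}$ and $\tau_j=\lambda_{n-s+j}$ we have
$$0<\xi\le\tau_0<\dots<\tau_s=1 .$$

Write $x=u+y$ with $u\in\mathcal Z_i$ and $y\perp\mathcal Z_i$. Primes refer to the following iterates, and $\rho'=\rho(x')$. Let $w$ be any polynomial of degree at most one that is nonnegative on the spectrum, and put $\|v\|_w^2=(v,w(A)v)$. The spectral measure $\nu$ of $x$ is defined by $\int f\,d\nu=(x,f(A)x)$.

We call a step *regular* if $u\ne0$ and $\rho'>0$. In a regular step $\nu$ has at least $s+2$ atoms. Otherwise $\mathcal K$ would contain $u$, which gives $\rho'\le0$.

The Ritz values $\rho'<\theta_1<\dots<\theta_s$ in $\mathcal K$ are the zeros of the orthogonal polynomial $\chi$ of degree $s+1$ for $\nu$. They are therefore the nodes of a Gauss rule for $\nu$, which has positive weights and is exact up to degree $2s+1$.

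There is an atom strictly between any two zeros $z,\tilde z$ of $\chi$, because $\chi^2/((\lambda-z)(\lambda-\tilde z))$ has integral zero. The function $\chi^2/(\lambda-\theta_s)$ shows likewise that there is an atom above $\theta_s$. Counting atoms gives
$$\rho'<\tau_0,\qquad \xi<\theta_j<\tau_j,\qquad\text{and}\qquad \theta_1>\tau_0\ \Rightarrow\ \tau_{j-1}<\theta_j<\tau_j\ \text{ for all } j.\tag{2.1}$$

We scale the new iterate as
$$x'=p(A)x,\qquad p(\lambda)=\prod_{j=1}^s(1-\lambda/\theta_j),$$
and call $p$ the *step polynomial*. Since $p\ge1$ on $(-\infty,0]$, we have $\|u'\|_w\ge\|u\|_w$. Hence it suffices to estimate $y$.

**LEMMA 2.1.** *Consider a regular step, and let $g(\lambda)=\prod_{j=1}^s(1-\lambda/\vartheta_j)$ with $\vartheta_j\ge\theta_j$. Then*
$$\big(y,[wp(g-p)](A)\,y\big)\ge0,\tag{2.2}$$
*and $\|y'\|_w\le\|g(A)y\|_w$.*

*Proof.* The Gauss rule integrates $wp(g-p)$ exactly, and only the node $\rho'$ contributes. There $w\ge0$ and $0<p\le g$, so the integral is nonnegative. For $\lambda\le0$ we have $1\le g\le p$, so the contribution of $u$ to the integral is nonpositive. This proves (2.2). By the Cauchy–Schwarz inequality, (2.2) implies $\|p(A)y\|_w^2\le\|p(A)y\|_w\|g(A)y\|_w$. □

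We need Markov's theorem for discrete measures and include its standard proof.

**LEMMA 2.2.** *Let $\mu$ be a positive measure with finitely many, and at least $s+2$, atoms. Let $P$ be positive and nonincreasing on its support. Then each ordered zero of the orthogonal polynomial of degree $s+1$ for $P\mu$ is at most the corresponding zero for $\mu$.*

*Proof.* For $0\le t\le1$ let $\mu_t=(1-t+tP)\mu$. Write its monic orthogonal polynomial as $(\lambda-z)h$, where $z=z(t)$ is one of the zeros. Differentiate $\int(\lambda-z)h^2\,d\mu_t=0$ with respect to $t$. The term containing $\dot h$ vanishes by orthogonality, and so
$$\dot z\int h^2\,d\mu_t=\int(\lambda-z)(\phi-c)\,h^2\,d\mu_t,\qquad \phi=\frac{P-1}{1-t+tP},$$
for every constant $c$. As $\phi$ is nonincreasing, a suitable $c$ makes the integrand nonpositive. □

For $j=0,\dots,s$ put
$$g_j(\lambda)=\prod_{l\ne j}(1-\lambda/\tau_l),\qquad c_j=\frac1{|g_j(\tau_j)|},\qquad \kappa_j=g_j(\xi).$$
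Then $\kappa_0>\kappa_1\ge\dots\ge\kappa_s\ge0$. Every polynomial $p$ of degree at most $s$ has the representation
$$p=\sum_{j=0}^s\alpha_jg_j,\qquad \alpha_j=(-1)^jc_j\,p(\tau_j),\qquad \sum_{j=0}^s\alpha_j=p(0).\tag{2.3}$$

We call $p$ *interlacing* if $p(0)=1$ and $p$ has a zero in each interval $(\tau_{j-1},\tau_j)$. Equivalently, the $\alpha_j$ are positive with sum one.

The *partner* $\tilde p$ of such a $p$ is the interlacing polynomial with coefficients $\tilde\alpha_j=\gamma c_j^2/\alpha_j$, where $\gamma>0$ normalizes their sum. The partner of $\tilde p$ is $p$, and
$$p(\tau_j)\tilde p(\tau_j)=\gamma,\qquad j=0,\dots,s.\tag{2.4}$$

**THEOREM 2.3.** *Consider two consecutive regular steps, and let $p$ be the first step polynomial.*

1. *If $\theta_1>\tau_0$, then $p$ is interlacing, and the zeros $\tilde\theta_j$ of its partner satisfy $\theta_j'\le\tilde\theta_j$. Moreover $\|y''\|_w\le p(\xi)\tilde p(\xi)\|y\|_w$.*
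2. *If $\theta_1\le\tau_0$, then $\|y''\|_w\le\kappa_0\kappa_1\|y\|_w$.*

*Proof.* 1. By (2.1), $p$ is interlacing. All zeros of $P=p\tilde p$ exceed $\tau_0$. Together with (2.4), this shows that $P$ is positive and nonincreasing on the spectrum. In particular, $\mu=(p/\tilde p)\nu$ is a positive measure.

For $\deg h\le s$ we have
$$\int(\lambda-\rho')\tilde p\,h\,d\mu=\int(\lambda-\rho')p\,h\,d\nu=0 .$$
So the orthogonal polynomial of degree $s+1$ for $\mu$ has the zeros $\rho'<\tilde\theta_1<\dots<\tilde\theta_s$. The spectral measure of $x'$ is $p^2\nu=P\mu$, and Lemma 2.2 gives $\theta_j'\le\tilde\theta_j$. Lemma 2.1 for the second step now yields
$$\|y''\|_w\le\|\tilde p(A)y'\|_w=\|P(A)y\|_w\le P(\xi)\|y\|_w .$$

2. Let $Q$ be the spectral projector for $[\xi,\tau_0]$. Lemma 2.1 for the second step gives
$$\|y''\|_w\le\|g_0(A)y'\|_w\le\kappa_0\|Qy'\|_w .$$

For the first step let $g$ have the zeros $\vartheta_j=\max\{\theta_j,\tau_0\}$. For $\lambda>\tau_0$,
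$$g(\lambda)=p(\lambda)\prod_{\theta_j<\tau_0}\frac{\lambda/\tau_0-1}{\lambda/\theta_j-1},$$
and the product lies in $(0,1]$. Thus $p(g-p)\le0$ there, and (2.2) remains true with $Qy$ in place of $y$. It follows that
$$\|Qy'\|_w\le\|g(A)Qy\|_w\le g(\xi)\|y\|_w .$$
Finally $\vartheta_1=\tau_0$ and $\tau_0\le\vartheta_j\le\tau_j$ for $j\ge2$, so $g(\xi)\le\kappa_1$. □

## 3. Mini-dimensional analysis.

The bounds in Theorem 2.3 involve only the eigenvalues $0,\xi,\tau_0,\dots,\tau_s$. Put
$$\bar\kappa=\frac{\sum_jc_j\kappa_j}{\sum_jc_j},\qquad \sigma=\max\{\sqrt{\kappa_0\kappa_1},\ \bar\kappa\}<\kappa_0 .$$
By (2.3), $\bar\kappa=T(\xi)/T(0)$, where $T$ is the polynomial of degree $s$ with $T(\tau_j)=(-1)^j$.

**LEMMA 3.1.** *The supremum of $p(\xi)\tilde p(\xi)$ over all interlacing $p$ equals $\sigma^2$.*

*Proof.* Let $F=p(\xi)=\sum\alpha_j\kappa_j$, $\tilde F=\tilde p(\xi)$ and $G=(F\tilde F)^{1/2}$. For the upper bound we assume $G^2>\kappa_0\kappa_1$ and show $G\le\bar\kappa$. Since $F$ and $\tilde F$ are less than $\kappa_0$, both then exceed $\kappa_1$.

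We have $\alpha_0(\kappa_0-F)=\sum_{j\ge1}\alpha_j(F-\kappa_j)$, and the same identity holds for the partner. Multiply the two identities, and use the Cauchy–Schwarz inequality and $\alpha_j\tilde\alpha_j=\gamma c_j^2$. This gives
$$c_0\ge\sum_{j\ge1}c_j\sqrt{N_j/N_0},\qquad N_j=(F-\kappa_j)(\tilde F-\kappa_j)>0 .$$
Expanding the products shows that
$$\frac{N_j}{N_0}=\frac{\kappa_j}{\kappa_0}+\frac{(\kappa_0-\kappa_j)(G^2-\kappa_0\kappa_j)}{\kappa_0N_0}.$$
For $j\ge1$ the last numerator is positive, and $N_0\le(\kappa_0-G)^2$. Hence $N_j/N_0$ is at least its value for $F=\tilde F=G$, which is $(G-\kappa_j)^2/(\kappa_0-G)^2$. Therefore $c_0(\kappa_0-G)\ge\sum_{j\ge1}c_j(G-\kappa_j)$, that is, $G\le\bar\kappa$.

For the lower bound, $\alpha_j\propto c_j$ gives $p=\tilde p$ and $G=\bar\kappa$. The choice $\alpha\propto(1,\varepsilon^2,\varepsilon,\dots,\varepsilon)$ gives $p\to g_0$ and $\tilde p\to g_1$ as $\varepsilon\to0$, so that $G^2\to\kappa_0\kappa_1$. □

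Let $e_\lambda$ denote a unit eigenvector for the eigenvalue $\lambda$. We write $x^{(k)}$ for the iterates and put $\varphi_k=\angle(x^{(k)},\mathcal Z_i)$.

**LEMMA 3.2.** *Let $\xi<\tau_0$, let $p$ be interlacing, and let $k\ge1$. There is a family of initial vectors in $\operatorname{span}\{e_0,e_\xi,e_{\tau_0},\dots,e_{\tau_s}\}$ along which $\rho(x^{(k)})\to\xi$ and*
$$\frac{\tan\varphi_k}{\tan\varphi_0}\to p(\xi)^{\lceil k/2\rceil}\,\tilde p(\xi)^{\lfloor k/2\rfloor}.$$
*The same holds for angles in the norm $\|\cdot\|_w$ if $w$ is positive on the spectrum.*

*Proof.* Put $m_j=\tau_jc_j/|p(\tau_j)|$. For $\deg h<s$, formula (2.3) applied to $\lambda h$ gives $\sum m_jp(\tau_j)h(\tau_j)=0$. So $p$ is the orthogonal polynomial of degree $s$ for the weights $m_j$. By (2.4), the weights $m_jp(\tau_j)^2$ are proportional to those defined in the same way by $\tilde p$.

Take
$$x^{(0)}=\varepsilon^2e_0+e_\xi+\varepsilon v,\qquad v=\sum_j\frac{\sqrt{m_j}}{\tau_j-\xi}\,e_{\tau_j},\qquad \varepsilon\to0 .$$
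For any $x=e_\xi+\varepsilon v+o(\varepsilon)$, the space $\mathcal K$ is spanned by $x$ and the vectors $\varepsilon^{-1}A^l(A-\xi I)x$ with $0\le l<s$. These converge to the linearly independent vectors $e_\xi$ and $A^l(A-\xi I)v$. Hence the Ritz values converge to $\xi$ and to the zeros of $p$, and the step polynomial converges to $p$.

The next iterate is a multiple of $e_\xi+\varepsilon p(A)v/p(\xi)+o(\varepsilon)$, so the argument repeats with $\tilde p$. The first $k$ step polynomials thus converge to $p,\tilde p,p,\dots$. The component $u=\varepsilon^2e_0$ does not change, and the assertion follows. □

### 3.1. An estimate that depends on the angle.

The vectors in Lemma 3.2 become orthogonal to $\mathcal Z_i$. For $s=1$ we now quantify how close to orthogonality an iteration must be if it is to stay slow for many steps.

Let $\kappa=\kappa_0=1-\xi$ and $q=\kappa/(1+\xi)$. For a regular step put $\theta=\theta_1$, $\rho=\rho(x)$ and
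$$a=1-\xi/\theta,\qquad b=1/\theta-1,\qquad \delta=\rho-\rho' .$$
Then $a+\xi b=\kappa$. The residual $r=Ax-\rho x$ satisfies $\rho(r)=\theta-\delta\in(0,1)$, as the trace of $A$ on $\mathcal K$ shows. Define
$$Y=\frac{(y,(I-A)y)}{\kappa}\le\|y\|^2,\qquad R=\frac{\|r\|^2}{(1-\rho)(1-\rho(r))}.$$

**LEMMA 3.3.** *Let $s=1$, $d=\max\{\sqrt b-\sqrt a,0\}$ and $\eta=a^2+\xi ad^2$. In a regular step,*
$$\|y'\|^2\le\kappa^2Y,\qquad Y'\le\eta Y,\tag{3.1}$$
$$R'\le b(b+\delta/\theta)R\le\|y\|^2,\qquad R\ge\xi^2\|u\|^2\sin^2\angle(x,\mathcal Z_i).\tag{3.2}$$

*Proof.* Apply (2.2) with $w=1$ and $g=1-\lambda=p+b\lambda$. Since $p\le a\le\kappa$ on $[\xi,1]$, this gives the first inequality in (3.1). It also gives $(y,Ap(A)y)\ge0$. For the second inequality it therefore suffices to show
$$(1-\lambda)p^2+\kappa d^2\lambda p\le\eta(1-\lambda)\qquad\text{on }[\xi,1].$$
In terms of $t=p(\lambda)\in[-b,a]$ this reads
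$$(b+t)t^2+\kappa d^2t(1-t)\le\eta(b+t).$$

- Let $t\ge0$. Since $t/(b+t)\le a/(a+b)=\theta a/\kappa$, the left side divided by $b+t$ is at most $t^2+\theta ad^2(1-t)$. This convex function equals $\eta$ at $t=a$. At $t=0$ it equals $\eta-a^2(1-\theta d^2)\le\eta$, because $\theta d^2\le\theta b<1$.
- Let $t=-z<0$. It suffices that $(b-z)(z^2-a^2)\le\kappa d^2z(1+z)$, which is trivial for $z\le a$. For $a<z\le b$, multiply the inequalities $(b-z)(z-a)\le d^2z$ and $z+a\le\kappa(1+z)$. They are equivalent to $(z-\sqrt{ab})^2\ge0$ and $z\le b$, respectively.

For (3.2), choose $v=r+cx$ with $(v,(I-A)x)=0$. The determinant of the form $I-A$ on $\mathcal K$ gives
$$(v,(I-A)v)=\|r\|^2\,\frac{(1-\rho')(1-\theta)}{1-\rho}.$$
Both $(I-A)v$ and $\theta r'$ equal $-A^2x$ modulo $\mathcal K$, and $0\ne r'\perp\mathcal K$. Hence $\theta\|r'\|^2=(r',(I-A)v)$. The Cauchy–Schwarz inequality for the semidefinite form $I-A$ yields
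$$R'\le\frac{(1-\theta)\|r\|^2}{\theta^2(1-\rho)}=b(b+\delta/\theta)R .$$

The Gauss rule gives $(x,Ap(A)x)\ge0$, and so
$$\|Ax\|^2\le\theta(x,Ax)\le\theta(y,Ax)\le\theta\|y\|\|Ax\|.$$
Thus $\|r\|\le\|Ax\|\le\theta\|y\|$. As $\rho<\theta$, the bound by $\|y\|^2$ follows. Finally,
$$R\ge\|r\|^2\ge\rho^2\|u\|^2+\max\{\xi-\rho,0\}^2\|y\|^2\ge\xi^2\|u\|^2\|y\|^2/\|x\|^2 .\qquad\square$$

**LEMMA 3.4.** *Let $s=1$ and $m=k-2\ge1$. If the first $k$ steps are regular, then*
$$(\tan\varphi_k)^{1/m}+\xi\,(\sin\varphi_k)^{1/m}\le\kappa\,(2\tan\varphi_0)^{1/m}.$$

*Proof.* Let $0<\beta\le\beta_0=\xi/(1+\xi)$ and $C=(1-\beta)^{\beta-1}(\xi/\beta)^\beta$. The weighted arithmetic–geometric mean inequality gives
$$C\,X^{1-\beta}Z^\beta\le X+\xi Z\qquad(X,Z>0),\tag{3.3}$$
with equality if $\beta=\xi Z/(X+\xi Z)$. In particular $C\le1+\xi$.

*One step.* Put $\bar b^2=b(b+\delta/\theta)$ with $\bar b>0$. We claim that
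$$C^2\eta^{1-\beta}\bar b^{2\beta}\le(a+\xi\bar b)^2\le\kappa^2\Big(1+\frac{\xi\delta}{\kappa\theta}\Big).\tag{3.4}$$
The second inequality follows from Cauchy–Schwarz and $a+\xi b=\kappa$. If $\bar b\le a$, then $\eta=a^2$ and the first inequality is (3.3).

Otherwise write $\bar b=a(1+e)^2$ with $e>0$. Then $\eta\le a^2(1+\xi e^2)\le\bar b^2$. Using $(1-\beta_0)\xi=\beta_0\le\frac12$, we obtain
$$\begin{aligned}\eta^{1-\beta}\bar b^{2\beta}&\le a^2\big[(1+\xi e^2)^{1-\beta_0}(1+e)^{2\beta_0}\big](1+e)^{2\beta_0}\\&\le a^2(1+2\beta_0e+2\beta_0e^2)(1+2\beta_0e)\\&\le a^2(1+2\beta_0e+\beta_0e^2)^2=\Big(\frac{a+\xi\bar b}{1+\xi}\Big)^2 .\end{aligned}$$
This proves (3.4).

*The accumulated error.* Let $D$ be the product of the factors $1+\xi\delta/(\kappa\theta)$ over the $k$ steps. In each step,
$$\frac{\xi\delta}{\kappa\theta}\le\int_{\rho'}^{\rho}\frac{\xi\,dt}{\kappa\max\{\xi,t\}} .$$
On $J=(\xi\kappa/2,\ \xi-\xi\kappa/2)$ we have $q<\Delta<1/q$. By (1.1), at most one iterate has its Rayleigh quotient in $J$. So at most two of the intervals $[\rho',\rho]$ meet $J$.

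The integral over $J$ is $\xi^2/\kappa$. Since $\ln(1/\xi)\le\kappa/\sqrt\xi$, the integral over $(0,1)\setminus J$ is at most $\xi+\sqrt\xi$. Therefore
$$D\le \exp(\xi+\sqrt\xi)\Big(1+\frac{\xi^2}{2\kappa}\Big)^2\le\kappa^{-2}\exp(\sqrt\xi),$$
where we used $\kappa+\xi^2/2\le1-\xi/2\le\exp(-\xi/2)$. With $1-2\beta_0=q$ it follows that
$$\kappa^{4(1-\beta)}\xi^{-2\beta}D\le\kappa^{2q}\xi^{-2\beta_0}\exp(\sqrt\xi)\le\exp\big(2q(\sqrt\xi-\xi)+\sqrt\xi\big)\le\exp(9/8)<4 .$$

*All steps.* Normalize $\|u^{(0)}\|=1$. Lemma 3.3 shows that the angles decrease and that
$$Y^{(1)}\le\kappa^2\tan^2\varphi_0,\qquad R^{(1)}\le\tan^2\varphi_0,$$
$$\tan^2\varphi_k\le\kappa^2Y^{(k-1)},\qquad \sin^2\varphi_k\le\xi^{-2}R^{(k-1)} .$$
Apply (3.1), (3.2) and (3.4) to $Y^{1-\beta}R^\beta$ in the $m$ steps from $x^{(1)}$ to $x^{(k-1)}$. The result is
$$C^{2m}(\tan\varphi_k)^{2(1-\beta)}(\sin\varphi_k)^{2\beta}\le4\kappa^{2m}\tan^2\varphi_0 .$$
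Let $X=(\tan\varphi_k)^{1/m}$ and $Z=(\sin\varphi_k)^{1/m}$, and choose $\beta$ to give equality in (3.3). This choice is admissible because $0<Z\le X$, and it yields the assertion. □

## 4. Multi-step convergence estimates for gradient iterations.

We return to the unnormalized eigenvalues. With $\tau_j=\lambda_{n-s+j}$ for $j=0,\dots,s$, the constants are
$$a(t)=\frac{t-\lambda_{i+1}}{t-\lambda_i},\qquad \kappa_j=\prod_{l\ne j}a(\tau_l),\qquad \sigma=\max\Big\{\sqrt{\kappa_0\kappa_1},\ \frac{T(\lambda_{i+1})}{T(\lambda_i)}\Big\}<\kappa_0 .$$
As before, $T$ has degree $s$ and $T(\tau_j)=(-1)^j$. For $i=1$, the number $\kappa_0$ is the known one-step factor from [7, 8, 9].

**THEOREM 4.1.** *Let $A$ be symmetric with distinct eigenvalues $\lambda_1<\dots<\lambda_n$. Let $s\ge1$, $1\le i\le n-s-1$ and $k\ge1$. Put $\varphi_k=\angle(x^{(k)},\mathcal Z_i)$ and assume $0<\varphi_0<\pi/2$.*

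**1. Estimates on the Ritz vectors in $\operatorname{span}\{x,\dots,A^sx\}$.** *For the **steepest descent iteration**, either $\rho(x^{(k)})\le\lambda_i$ or the following estimates hold. For $i=1$ they hold in both alternatives.*

*For every degree $s$,*
$$\frac{\tan\varphi_k}{\tan\varphi_0}\le\begin{cases}\sigma^k,&k\text{ even},\\ \kappa_0\,\sigma^{k-1},&k\text{ odd}.\end{cases}\tag{4.1}$$

*For $s=1$ one has $\sigma=a\big((\lambda_{n-1}+\lambda_n)/2\big)$ and*
$$\frac{\tan\varphi_k}{\tan\varphi_0}\le\max_{\lambda_{n-1}\le t\le\lambda_n}a(t)^{\lceil k/2\rceil}\,a(\lambda_{n-1}+\lambda_n-t)^{\lfloor k/2\rfloor}.\tag{4.2}$$

*For $s=1$ and $k\ge3$, with $\kappa=a(\lambda_n)$,*
$$\frac{\tan\varphi_k}{\tan\varphi_0}\le2\left(\frac{\kappa}{1+(1-\kappa)(\cos\varphi_k)^{1/(k-2)}}\right)^{k-2}.\tag{4.3}$$

*If $i\le n-s-2$, then these estimates are sharp in the following sense for every such $A$, among initial vectors with $\rho(x^{(k)})>\lambda_i$.*

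- *The supremum of $\tan\varphi_k/\tan\varphi_0$ equals $\sigma^k$ for even $k$ and is at least $\sigma^k$ for odd $k$.*
- *For $s=1$ the supremum equals the right side of (4.2) for every $k$.*
- *For $s=1$ and each $j$ with $i+1<j<n$, there are initial vectors, depending on $k$, for which the $k$th roots of both sides of (4.3) tend to $a\big((\lambda_j+\lambda_n)/2\big)$ as $k\to\infty$.*

*For the **steepest ascent iteration** the same statements hold with $-A$ in place of $A$.*

**2. Estimates on the Ritz vectors in $\operatorname{span}\{x,\dots,A^{-s}x\}$.** *Let $A$ be positive definite. For the **steepest descent iteration**, all statements of part 1 hold for $A$-angles if the constants are formed from the numbers $-1/\lambda_j$ in place of $\lambda_j$. The estimates (4.1) and (4.2), and their sharpness, also hold for Euclidean angles.*

*The same is true for the **steepest ascent iteration**, with the constants formed from $1/\lambda_n<\dots<1/\lambda_1$. Here $\mathcal Z_i$ belongs to the $i$ largest eigenvalues, and the first alternative reads $\rho(x^{(k)})\ge\lambda_{n+1-i}$.*

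*Proof.* **Case 1, steepest descent.** We use the normalization of Section 2. If $i=1$ and $\rho(x^{(k)})\le0$, then $\varphi_k=0$. So let $\rho(x^{(k)})>0$. Then the first $k$ steps are regular, and $\|u\|_w$ does not decrease.

By Theorem 2.3 and Lemma 3.1, two steps multiply $\|y\|_w$ by at most $\sigma^2$. By Lemma 2.1 with $g=g_0$, one step multiplies it by at most $\kappa_0$. This proves (4.1). Estimate (4.3) is a rearrangement of Lemma 3.4.

To prove (4.2), let $s=1$ and $\bar\tau=(\tau_0+\tau_1)/2$. The partner of $1-\lambda/t$ has the zero $2\bar\tau-t$. The function $\Phi(t)=a(t)a(2\bar\tau-t)$ is symmetric and log-concave on $[\tau_0,\tau_1]$, so it decreases with $|t-\bar\tau|$. Hence $\sigma=a(\bar\tau)$, and (4.2) coincides with (4.1) for even $k$.

Let $\theta^{(l)}$ be the zero of the step polynomial for $x^{(l)}$. For $t\ge\bar\tau$ we have $|1-\lambda/t|\le a(t)$ on $[\xi,1]$. Lemma 2.1 and Theorem 2.3 therefore give:

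- step $l$ multiplies $\|y\|_w$ by at most $a(\max\{\theta^{(l)},\bar\tau\})$;
- steps $l$ and $l+1$ together multiply it by at most $\Phi(\max\{\theta^{(l)},\tau_0\})$;
- $\max\{\theta^{(l)},\tau_0\}+\theta^{(l+1)}\le2\bar\tau$.

Let $k$ be odd. Among the even indices $0,2,\dots,k-1$ choose $l_*$ with the smallest zero $t=\theta^{(l_*)}$. Group the steps before $l_*$, and those after $l_*$, into consecutive pairs.

If $t\le\bar\tau$, the total factor is at most $\sigma^k$, which does not exceed the right side of (4.2). Now let $t>\bar\tau$. A pair before $l_*$ starts at an even index $l$, where $\theta^{(l)}\ge t$. A pair after $l_*$ starts at an odd index $l$, where $\max\{\theta^{(l)},\tau_0\}\le2\bar\tau-t$. Every pair thus contributes at most $\Phi(t)$, and step $l_*$ contributes at most $a(t)$. This proves (4.2).

**Case 1, sharpness.** The first two assertions follow from Lemmas 3.1 and 3.2. For the lower bound $\sigma^k$ with odd $k$, start with whichever of $p$ and $\tilde p$ is larger at $\xi$.

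For the third assertion let $\mu=\lambda_j\in(\xi,1)$ and $t=(1+\mu)/2$. Put $a=1-\xi/t$ and $b=1/t-1=1-\mu/t$, so that $b<a$. With $\varepsilon=k^{-3}$ take
$$x^{(0)}=\varepsilon^2b^ke_0+e_\xi+\varepsilon\Big(\frac{e_\mu}{\mu-\xi}+\frac{e_1}{1-\xi}\Big).$$
We show by induction that $|\theta^{(l)}-t|\le1/k$ for all $l<k$ if $k$ is large. The implied constants below do not depend on $k$ or $l$.

Suppose the bound holds before step $l$. Then the four components of $x^{(l)}$ have moduli of exact order $\varepsilon^2b^k$, $a^l$, $\varepsilon b^l$ and $\varepsilon b^l$. Let $v$ be the part of $(A-\xi I)x^{(l)}$ in $\operatorname{span}\{e_\mu,e_1\}$, with squared components $m_\mu$ and $m_1$. The Krylov space is within $O(\varepsilon)$ of $\operatorname{span}\{e_\xi,v\}$. Hence
$$\rho(x^{(l+1)})=\xi+O(\varepsilon),\qquad \theta^{(l)}=\frac{\mu m_\mu+m_1}{m_\mu+m_1}+O(\varepsilon).$$
For $z_l=\ln(m_\mu/m_1)$ this gives
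$$z_{l+1}=z_l+2\ln\frac{\theta^{(l)}-\mu}{1-\theta^{(l)}}=-z_l+O(\varepsilon).$$
Since $z_0=0$, we obtain $z_l=O(k^{-2})$ and $\theta^{(l)}=t+O(k^{-2})$, which closes the induction.

Consequently $(\tan\varphi_k/\tan\varphi_0)^{1/k}\to a$ and $(\cos\varphi_k)^{1/k}\to b/a$. The assertion follows from $\kappa/(1+\xi b/a)=a$.

**Case 1, steepest ascent.** Ascent for $A$ is descent for $-A$.

**Case 2.** As in [8], substitute $z=A^{1/2}x$. The search space becomes $\operatorname{span}\{z,\dots,A^{-s}z\}$, and the Rayleigh quotient of $-A^{-1}$ at $z$ is $-1/\rho(x)$. So descent becomes the descent iteration of case 1 for $-A^{-1}$, and ascent becomes that iteration for $A^{-1}$.

Euclidean angles of $z$ are $A$-angles of $x$. Moreover $\|x\|^2=(z,A^{-1}z)$ is of the form $\|z\|_w^2$ for both matrices $\pm A^{-1}$. The estimates (4.1) and (4.2), and their sharpness, were proved for all such norms. □

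For $s=1$ the new rate has a simple description. In the descent factors $\kappa$ of [8], replace $\lambda_n$ by the arithmetic mean of $\lambda_{n-1}$ and $\lambda_n$ for the Euclidean gradient, and by their harmonic mean for the $A$-gradient.

For $s=2$, either term in the definition of $\sigma$ can be the larger one. With $i=1$, the first is larger for the spectrum $\{0,1,10,11,12\}$. The second is larger for $\{0,1,2,10,18\}$, where $\kappa_0=0.85$ and $\sigma=49/68\approx0.72$.

The proof also gives an eigenvalue estimate. In case 1 with $i=1$, the weight $w=\lambda-\lambda_1$ yields
$$\frac{\rho(x^{(k)})-\lambda_1}{\cos^2\varphi_k}\le\Gamma_k^2\,\frac{\rho(x^{(0)})-\lambda_1}{\cos^2\varphi_0},$$
where $\Gamma_k$ is the right side of (4.1), or of (4.2) if $s=1$. For $s=1$ and $k\ge2$ this improves the factor $\kappa^{2k}$ of Knyazev and Skorokhodov [6, Theorem 1.3.1]. By Lemma 3.2, the constant from (4.2) is again the best possible if $n\ge4$.

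## 5. Conclusion.

The sharp one-step Ritz vector factor of a gradient iteration cannot be sustained over two steps. For $i\le n-s-2$, the worst-case rate over all initial vectors whose iterates stay above $\lambda_i$ is exactly $\sigma$. For steepest descent/ascent, (4.2) gives the best constant for each number of steps. The extremal behavior occurs in a four-dimensional invariant subspace, while the one-step analysis of [8] needs three dimensions.

For $s=1$ the ratio $(1-\sigma)/(1-\kappa)$ lies between 1 and 2. It is close to 1 if $\lambda_{n-1}$ is close to $\lambda_n$. By sharpness, no bound on the tangent ratio that ignores the initial vector can then gain more.

Estimate (4.3) uses the angle and needs no separation of $\lambda_{n-1}$ from $\lambda_n$. Its rate lies between $\kappa/(2-\kappa)$ and $\kappa$. It becomes an a priori bound when $\cos\varphi_k$ is replaced by the smaller number $\cos\varphi_0$.

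For $s\ge2$ and odd $k\ge3$, the best constant is determined here only up to the factor $\kappa_0/\sigma$, which does not depend on $k$. General preconditioners are not covered, because the proofs use the Krylov structure of the search space.
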